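\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{Stackelberg Convergence of Non-Uniform Learning Rates:\\ A Proof Without Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last layer of a neural network can be trained with a larger learning rate than the other layers. Zeng, Bhatt, and Ganesh showed that this scheme approaches stationarity of a non-smooth Stackelberg objective at rate $k^{-2/5}$, up to a logarithm. Their proof couples two recursions, one for the objective and one for the error with which the last layer tracks its moving best response. We give a short, self-contained proof with one recursion and no tracking analysis. The training loss need not be weakly convex, but it satisfies the weak convexity inequality whenever the target point lies on the graph of the best response. The usual argument for the stochastic subgradient method then applies to a Moreau envelope taken over this graph. The proof removes the logarithm and uses fewer assumptions. It also recovers the rate $k^{-2/3}$ under strong convexity, and improves the two rates to $k^{-1/2}$ and $k^{-1}$ when the learning rates have a small constant ratio.
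\end{abstract}

\section{Introduction}

A neural network usually consists of a body, which computes features, and a linear head, which turns them into predictions. If the head learns quickly, one expects the body to minimize the loss that remains after the head has been fitted. This reduced loss is the Stackelberg objective.

\citet{zeng2026} make this precise for projected stochastic updates and non-smooth activations. Their main result (Theorem~3.6 there) bounds a squared stationarity measure by $\Ocal(k^{-2/5})$. The proof follows the standard two-time-scale plan. It derives a descent inequality for the body with a bias term, derives a contraction for the head with a drift term, and adds the two with time-varying weights that cancel the bias. We show that both blocks can instead be analyzed as a single stochastic subgradient step.

\medskip
\noindent\textbf{Main Contributions}
\begin{itemize}
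\item We prove the main theorem of \citet{zeng2026} from one deterministic inequality (Lemma~\ref{lem:graph}) and one telescoping sum. The original uses three lemmas, two stochastic recursions, and a weighted summation. We rely only on textbook facts about convexity and Clarke subgradients.

\item We obtain the theorem as stated, with no logarithm and for every envelope parameter $\hat\rho>\rho$. The bound in the original proof has a factor $\log(k+1)$ and requires $\hat\rho>5\rho/4$. We also drop the caps on the head's learning rate and the Lipschitz continuity of the gradients with respect to the head.

\item The same recursion gives their strongly convex result (Theorem~3.7 there). With other learning rates it gives $\Ocal(k^{-1/2})$ and $\Ocal(k^{-1})$, without smoothness of the best response.
\end{itemize}

\subsection{Related Work}

Our argument applies a single-level technique to a problem that has been treated by two-time-scale stochastic approximation (SA).

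\medskip
\noindent\textbf{Two-Time-Scale SA.}
\citet{hong2023} obtained the exponents $2/5$ and $2/3$ for smooth bi-level problems, and \citet{doan2020} obtained $2/3$ for strongly monotone SA. \citet{shen2022} reach the exponents $1/2$ and $1$ when the best response is smooth. \citet{chandak2025} reaches $\Ocal(k^{-1})$ without that smoothness, for unprojected iterations with Lipschitz, contractive maps, by introducing an averaged noise sequence. Each of these analyses, like that of \citet{zeng2026}, contains a recursion for the distance to a moving best response. We keep one device from this literature, the weight $\alpha_k/\beta_k$ on the fast variable.

\medskip
\noindent\textbf{Stochastic Subgradient Methods.}
The proof closest to ours is that of \citet[Theorem~2.1]{davis2018} for a single weakly convex function. They bound the Moreau envelope at the next iterate by using the minimizer at the current one, and our descent step is their calculation. Envelopes in a norm adapted to the algorithm appear in \citet{alacaoglu2021}. Several smaller steps are also classical: the stability estimate for minimizers \citep{bonnans2000}, the comparison of difference quotients \citep{danskin1967}, testing a proximal problem along a segment \citep{nesterov2013}, discarding the first half of the iterates \citep{rakhlin2012}, and telescoping with polynomial weights \citep{lacoste2012}. What we add is inequality~\eqref{eq:graph} and the envelope~\eqref{eq:V} over the best-response graph, for which we know no earlier source.

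\section{Formulation}

We use the setting and notation of \citet{zeng2026}. The body $M$ and the head $w$ lie in compact convex subsets $\Mcal$ and $\Wcal$ of Euclidean spaces. The training loss $f(M,w)=\E_\xi[\ell(M,w,\xi)]$ is differentiable in $w$, but possibly not in $M$. We write $\partial$ for the Clarke subdifferential, $N_\Mcal$ for the normal cone of $\Mcal$, and $G_M(M,w,\xi)$ for a stochastic subgradient with respect to $M$.

\subsection{The Algorithm}
Starting from $(M_0,w_0)\in\Mcal\times\Wcal$ and using i.i.d.\ samples $\xi_k$, the algorithm sets
\begin{equation}\label{eq:algo}
\begin{aligned}
M_{k+1}&=\proj_\Mcal\big(M_k-\alpha_kG_M(M_k,w_k,\xi_k)\big),\\
w_{k+1}&=\proj_\Wcal\big(w_k-\beta_k\nabla_w\ell(M_k,w_k,\xi_k)\big).
\end{aligned}
\end{equation}
Throughout, $0<\alpha_k\le\beta_k$ and the ratio $\alpha_k/\beta_k$ is non-increasing, as in both of their theorems.

\subsection{The Stackelberg Objective}
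The best response and the Stackelberg objective are
\[
w^\star(M)\in\argmin_{w\in\Wcal}f(M,w),\qquad \Phi(M)=f(M,w^\star(M)).
\]
Let $M^\star$ minimize $\Phi$ over $\Mcal$, and put $\Phi^\star=\Phi(M^\star)$.

\section{One Inequality Yields Both Convergence Rates}

The following four assumptions are in force for the rest of the paper. Each is implied by the hypotheses of \citet{zeng2026}.

\begin{assumption}\label{as:sc}
For some $\lambda>0$, all $M\in\Mcal$, and all $w,w'\in\Wcal$,
\[
f(M,w')\ge f(M,w)+\langle\nabla_wf(M,w),w'-w\rangle+\tfrac\lambda2\|w'-w\|^2.
\]
\end{assumption}
Thus $w^\star$ is uniquely defined on $\Mcal$. Outside $\Mcal$, any choice of minimizer will do.

\begin{assumption}\label{as:wc}
For some $\rho>0$, all $M,U\in\Mcal$, and all $\nu\in\partial\Phi(M)$,
\[
\Phi(U)\ge\Phi(M)+\langle\nu,U-M\rangle-\tfrac\rho2\|U-M\|^2.
\]
\end{assumption}
In particular, $\Phi+\frac\rho2\|\cdot-M\|^2$ is convex on $\Mcal$ for every $M$.

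\begin{assumption}\label{as:noise}
On $\Mcal\times\Wcal$ we have $\E_\xi[G_M(M,w,\xi)]\in\partial_Mf(M,w)$ and $\E_\xi[\nabla_w\ell(M,w,\xi)]=\nabla_wf(M,w)$. Both estimators have variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $L>0$ and all arguments in a neighborhood of $\Mcal\times\Wcal$,
\begin{align*}
|f(M,w)-f(M',w')|&\le L(\|M-M'\|+\|w-w'\|),\\
\|\nabla_wf(M,w)-\nabla_wf(M',w)\|&\le L\|M-M'\|.
\end{align*}
\end{assumption}
\citet{zeng2026} impose these bounds for all arguments, the second one sample by sample. They also require $G_M$ and $\nabla_w\ell$ to be Lipschitz in $w$, which we do not use.

Our key lemma says that $f$ obeys the weak convexity inequality from any point $(M,w)$ to any point $(U,w^\star(U))$ of the best-response graph.

\begin{lemma}[Weak Convexity Toward the Graph]\label{lem:graph}
Let $r\ge\rho+9L^2/\lambda$. For all $M,U\in\Mcal$, $w\in\Wcal$, and $g\in\partial_Mf(M,w)$,
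\begin{gather}
\|w^\star(U)-w^\star(M)\|\le\tfrac{2L}{\lambda}\|U-M\|,\label{eq:lip}\\
\Phi(U)\ge f(M,w)+\langle g,U-M\rangle+\langle\nabla_wf(M,w),w^\star(U)-w\rangle-\tfrac r2\|U-M\|^2.\label{eq:graph}
\end{gather}
\end{lemma}

To state the main theorem, fix any $\hat\rho>\rho$ and define
\[
\hat M_k=\argmin_{U\in\Mcal}\Big\{\Phi(U)+\frac{\hat\rho}2\|U-M_k\|^2\Big\},\qquad
S_k=\dist\big(0,\partial\Phi(\hat M_k)+N_\Mcal(\hat M_k)\big).
\]

\begin{theorem}\label{thm:wc}
Run \eqref{eq:algo} with $\alpha_k=\alpha_0(k+1)^{-3/5}$ and $\beta_k=\beta_0(k+1)^{-2/5}$, where $0<\alpha_0\le\beta_0$. Then for all $k\ge1$,
\[
\min_{t<k}\E[S_t^2]\le\Ocal\big((k+1)^{-2/5}\big).
\]
\end{theorem}
Appendix~\ref{app:wc} gives explicit constants. Under strong convexity, the last iterate converges to the minimizer.

\begin{theorem}\label{thm:sc}
Suppose also that $\Phi$ is $\lambda_\Phi$-strongly convex on $\Mcal$. Run \eqref{eq:algo} with $\alpha_k=\alpha_0(k+h+1)^{-1}$ and $\beta_k=\beta_0(k+h+1)^{-2/3}$, where $\alpha_0\ge8/\lambda_\Phi$. Then for all $k\ge0$,
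\[
\E\|M_k-M^\star\|^2\le\Ocal\big((k+h+1)^{-2/3}\big).
\]
\end{theorem}

We take $r=\hat\rho+9L^2/\lambda$ for Theorem~\ref{thm:wc} and $r=\rho+\lambda_\Phi+9L^2/\lambda$ for Theorem~\ref{thm:sc}. The proofs need $\alpha_k/\beta_k$ to become small, but not to vanish. This permits faster schedules.

\begin{corollary}\label{cor:fast}
Let $\alpha_k/\beta_k$ be a constant no larger than $\min\{1,\lambda/(4r)\}$. If $\alpha_k=\alpha_0(k+1)^{-1/2}$, then $\min_{t<k}\E[S_t^2]=\Ocal(k^{-1/2})$. If instead $\Phi$ and $\alpha_k$ are as in Theorem~\ref{thm:sc}, then $\E\|M_k-M^\star\|^2=\Ocal(k^{-1})$.
\end{corollary}

\section{What Makes the Proof Short}

\noindent\textbf{Factor I: Only Points on the Graph Are Used for Comparison.}
The theorem of \citet{davis2018} cannot be applied to $f$ itself. Consider a scalar ReLU regression like the one in \citet{zeng2026}: $f(M,w)=(wM_+-1)^2+w^2$ on $[-1,1]^2$, where $M_+=\max\{M,0\}$. Here $\Phi(M)=1/(1+M_+^2)$ is weakly convex, but $f(\cdot,w)$ has a concave kink at $0$ for every $w>0$. Their argument, however, uses weak convexity only toward the point that attains the envelope. We force that point onto the graph, where Lemma~\ref{lem:graph} applies, by defining
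\begin{equation}\label{eq:V}
V_k=\min_{U\in\Mcal}\Big\{\Phi(U)+\frac r2\|M_k-U\|^2+\frac r2\cdot\frac{\alpha_k}{\beta_k}\|w_k-w^\star(U)\|^2\Big\}.
\end{equation}
Inequality~\eqref{eq:graph} involves the gradients at the actual iterate, so there is no bias term to cancel.

\medskip
\noindent\textbf{Factor II: The Comparison Point Stays Fixed During a Step.}
A tracking analysis compares $w_k$ with $w^\star(M_k)$ and must pay for the displacement $w^\star(M_{k+1})-w^\star(M_k)$. This produces the error term $\alpha_k^3/\beta_k^2$ in \citet{zeng2026}. We compare consecutive iterates with the same pair $(U,w^\star(U))$. Minimizing over $U$ again after the step can only lower the envelope. The sole error left is the second-moment term, of order $\alpha_k\beta_k$.

\section{Concluding Remarks \& Future Directions}

Non-uniform learning rates can be analyzed in the same way as the projected stochastic subgradient method, once the Moreau envelope is taken over the best-response graph. The proof asks for separation of the time scales only through the threshold $\alpha_k/\beta_k\le\lambda/(4r)$. We have not optimized this threshold, and we leave open how large it can be.

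\appendix

\section{Notation and Standard Facts}

Write $f_k=f(M_k,w_k)$, $\Delta=\max_{\Mcal\times\Wcal}f-\Phi^\star$, and $B^2=L^2+\sigma^2$. Let $\E_k$ denote expectation conditioned on $\xi_0,\dots,\xi_{k-1}$.

We use the following facts from \citet[Sections~2.1--2.4]{clarke1990}. If $\varphi$ is $L$-Lipschitz near $M$, then $\partial\varphi(M)$ is non-empty, its elements have norm at most $L$, and
\begin{equation}\label{eq:clarke}
\max_{\nu\in\partial\varphi(M)}\langle\nu,D\rangle=\limsup_{M'\to M,\ t\downarrow0}\frac{\varphi(M'+tD)-\varphi(M')}{t}.
\end{equation}
If, in addition, $q$ is smooth and $M$ minimizes $\varphi+q$ over $\Mcal$, then $-\nabla q(M)\in\partial\varphi(M)+N_\Mcal(M)$.

Both stochastic gradients therefore have second moment at most $B^2$. Since $\Phi$ is a minimum of $L$-Lipschitz functions, it is $L$-Lipschitz, and the same facts give
\begin{equation}\label{eq:S}
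S_k\le\min\{L,\ \hat\rho\|M_k-\hat M_k\|\}.
\end{equation}
We also record two immediate consequences of the assumptions:
\begin{gather}
\tfrac\lambda2\|w-w^\star(M)\|^2\le f(M,w)-\Phi(M),\label{eq:growth}\\
f(M,w)-f(M',w)\le f(M,w')-f(M',w')+L\|M-M'\|\,\|w-w'\|.\label{eq:mixed}
\end{gather}
The first holds on $\Mcal\times\Wcal$, by Assumption~\ref{as:sc} at the minimizer $w^\star(M)$. The second holds for $w,w'\in\Wcal$ and $M,M'$ in a neighborhood of $\Mcal$, by Assumption~\ref{as:lip} and the mean value theorem for $f(M,\cdot)-f(M',\cdot)$.

\section{Proof of Theorems}

All the rates follow from the next proposition, which is proved in Appendix~\ref{app:prop}. It says that the envelope decreases in proportion to $f_k-V_k$, and it bounds this gap from below using any test point $U$.

\begin{proposition}[Envelope Descent]\label{prop:V}
For all $k\ge0$,
\begin{equation}\label{eq:descent}
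\E_k[V_{k+1}]\le V_k-r\alpha_k(f_k-V_k)+rB^2\alpha_k\beta_k.
\end{equation}
If $\alpha_k/\beta_k\le\lambda/(4r)$, then $\Phi^\star\le V_k\le f_k$, and for every $U\in\Mcal$,
\begin{equation}\label{eq:test}
V_k\le\Phi(U)+r\|U-M_k\|^2+\tfrac12\big(f_k-\Phi(M_k)\big).
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:wc}}\label{app:wc}

Put $\gamma=\hat\rho-\rho$ and $\delta_t=\|M_t-\hat M_t\|$. The condition $\alpha_t/\beta_t\le\lambda/(4r)$ holds once $t+1\ge K$, where $K=(4r\alpha_0/(\lambda\beta_0))^5$. For such $t$, take the test point $U=M_t+\theta(\hat M_t-M_t)$ with $\theta=\gamma/(4r)\in(0,1)$. Since $\Phi+\frac\rho2\|\cdot-M_t\|^2$ is convex and $\Phi(\hat M_t)+\frac{\hat\rho}2\delta_t^2\le\Phi(M_t)$,
\[
\Phi(U)\le(1-\theta)\Phi(M_t)+\theta\Big(\Phi(\hat M_t)+\frac\rho2\delta_t^2\Big)\le\Phi(M_t)-\frac{\theta\gamma}2\delta_t^2.
\]
As $\Phi(M_t)\le f_t$, inequality \eqref{eq:test} gives
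\[
f_t-V_t\ge\Big(\frac{\theta\gamma}2-r\theta^2\Big)\delta_t^2=\frac{\gamma^2}{16r}\delta_t^2.
\]
Let $k\ge2K$ and $m=\lfloor k/2\rfloor$. Substitute this bound into \eqref{eq:descent} and sum over $m\le t<k$. Since $V_m-V_k\le\Delta$,
\begin{equation}\label{eq:sum}
\frac{\gamma^2}{16}\sum_{t=m}^{k-1}\alpha_t\E[\delta_t^2]\le\Delta+rB^2\sum_{t=m}^{k-1}\frac{\alpha_0\beta_0}{t+1}\le\Delta+rB^2\alpha_0\beta_0.
\end{equation}
Now $\sum_{t=m}^{k-1}\alpha_t\ge\alpha_0k^{2/5}/2$, and $S_t\le\hat\rho\delta_t$ by \eqref{eq:S}. Hence
\[
\min_{t<k}\E[S_t^2]\le\frac{32\hat\rho^2}{(\hat\rho-\rho)^2}\Big(\frac{\Delta}{\alpha_0}+rB^2\beta_0\Big)k^{-2/5}.
\]
For $1\le k<2K$, \eqref{eq:S} gives $S_0^2\le L^2\le L^2(2K)^{2/5}k^{-2/5}$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

Write $n=k+h+1$, and let $k$ be large enough that $n\ge2$ and $\alpha_k/\beta_k\le\lambda/(4r)$. Take the test point $U=M_k+\theta(M^\star-M_k)$ with $\theta=\lambda_\Phi/(4r)\le1/4$. Since $r\theta^2\le\frac{\lambda_\Phi}2\theta(1-\theta)$, strong convexity gives
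\[
\Phi(U)+r\|U-M_k\|^2\le(1-\theta)\Phi(M_k)+\theta\Phi^\star.
\]
By \eqref{eq:test} and $\frac12\le1-\theta$, we get $V_k\le(1-\theta)f_k+\theta\Phi^\star$. Thus $f_k-V_k\ge\theta(f_k-\Phi^\star)\ge\theta(V_k-\Phi^\star)$. Put $a_k=\E[V_k]-\Phi^\star\ge0$. Since $r\theta\alpha_k\ge2/n$, inequality \eqref{eq:descent} yields $a_{k+1}\le(1-2/n)a_k+rB^2\alpha_0\beta_k/n$, and so
\begin{equation}\label{eq:sumsc}
n(n-1)a_{k+1}\le(n-1)(n-2)a_k+rB^2\alpha_0\,n\beta_k.
\end{equation}
This telescopes, and $n\beta_k=\beta_0n^{1/3}$ gives $a_k=\Ocal(n^{-2/3})$. Finally, strong convexity and $r\ge\lambda_\Phi$ imply
\[
V_k-\Phi^\star\ge\min_{U\in\Mcal}\frac{\lambda_\Phi}2\big(\|U-M^\star\|^2+\|M_k-U\|^2\big)\ge\frac{\lambda_\Phi}4\|M_k-M^\star\|^2.
\]
The finitely many remaining $k$ are covered because $\Mcal$ is bounded. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}

The ratio condition now holds for every $k$. In the first case we still have $\alpha_t\beta_t=\alpha_0\beta_0/(t+1)$, so \eqref{eq:sum} is unchanged, while $\sum_{t=m}^{k-1}\alpha_t\ge\alpha_0k^{1/2}/2$. In the second case $n\beta_k$ is constant, so \eqref{eq:sumsc} gives $a_k=\Ocal(1/n)$. Both proofs end as before. \qed

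\section{Proof of Proposition~\ref{prop:V}}\label{app:prop}

By \eqref{eq:lip} and compactness, the minimum in \eqref{eq:V} is attained and is continuous in $(M_k,w_k)$. Condition on the past and fix a minimizer $U$. Put $v=w^\star(U)$ and $g=\E_k[G_M(M_k,w_k,\xi_k)]$. Projections are non-expansive, so
\begin{align*}
\E_k\|M_{k+1}-U\|^2&\le\|M_k-U\|^2+2\alpha_k\langle g,U-M_k\rangle+\alpha_k^2B^2,\\
\E_k\|w_{k+1}-v\|^2&\le\|w_k-v\|^2+2\beta_k\langle\nabla_wf(M_k,w_k),v-w_k\rangle+\beta_k^2B^2.
\end{align*}
Use the same $U$ to bound $V_{k+1}$. Since $\alpha_{k+1}/\beta_{k+1}\le\alpha_k/\beta_k\le1$,
\[
\E_k[V_{k+1}]\le V_k+r\alpha_k\Big[\langle g,U-M_k\rangle+\langle\nabla_wf(M_k,w_k),v-w_k\rangle\Big]+rB^2\alpha_k\beta_k.
\]
By \eqref{eq:graph}, the bracket is at most $\Phi(U)+\frac r2\|U-M_k\|^2-f_k\le V_k-f_k$. This proves \eqref{eq:descent}.

Now suppose $\alpha_k/\beta_k\le\lambda/(4r)$, and let $U\in\Mcal$ be arbitrary. By \eqref{eq:growth} and \eqref{eq:lip}, the last term in \eqref{eq:V} is at most
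\[
\frac\lambda4\|w_k-w^\star(M_k)\|^2+\frac\lambda4\|w^\star(M_k)-w^\star(U)\|^2\le\frac12\big(f_k-\Phi(M_k)\big)+\frac{L^2}\lambda\|U-M_k\|^2.
\]
As $L^2/\lambda\le r/2$, this proves \eqref{eq:test}. Taking $U=M_k$ gives $V_k\le f_k$, and $V_k\ge\Phi^\star$ holds by definition. \qed

\section{Proof of Lemma~\ref{lem:graph}}

Write $d=\|U-M\|$, $v=w^\star(U)$, and $b=w^\star(M)$. By \eqref{eq:growth}, \eqref{eq:mixed}, and $f(U,v)\le f(U,b)$,
\begin{equation}\label{eq:stab}
\tfrac\lambda2\|v-b\|^2\le f(M,v)-\Phi(M)\le Ld\|v-b\|.
\end{equation}
This proves \eqref{eq:lip}. Strong convexity was used only at $M$, so \eqref{eq:lip} also holds for $U$ in a neighborhood of $\Mcal$.

For $M'$ near $M$ and small $t>0$, put $M''=M'+t(U-M)$ and $w''=w^\star(M'')$. By \eqref{eq:mixed} and $f(M',w'')\ge\Phi(M')$,
\[
f(M'',w)-f(M',w)\le\Phi(M'')-\Phi(M')+tLd\|w-w''\|.
\]
Divide by $t$ and take the upper limit as $M'\to M$ and $t\downarrow0$. We have $w''\to b$ by \eqref{eq:lip}. Applying \eqref{eq:clarke} on both sides, and then Assumption~\ref{as:wc}, gives the first inequality below. The second is Assumption~\ref{as:sc}.
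\begin{align*}
\langle g,U-M\rangle&\le\Phi(U)-\Phi(M)+\tfrac\rho2d^2+Ld\|w-b\|,\\
\langle\nabla_wf(M,w),v-w\rangle&\le f(M,v)-f(M,w)-\tfrac\lambda2\|w-v\|^2.
\end{align*}
Add them. By \eqref{eq:stab} and the triangle inequality, the right-hand side exceeds $\Phi(U)-f(M,w)$ by at most
\[
\frac\rho2d^2+2Ld\|v-b\|+\Big(Ld\|w-v\|-\frac\lambda2\|w-v\|^2\Big)\le\Big(\frac\rho2+\frac{4L^2}\lambda+\frac{L^2}{2\lambda}\Big)d^2\le\frac r2d^2,
\]
where we used \eqref{eq:lip} and maximized over $\|w-v\|$. This is \eqref{eq:graph}. \qed

\end{document}
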